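# Listing the Minimal Solutions of Inverse Generalized Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse generalized maximum flow problem (IGMF) lowers arc capacities, within given bounds, until a prescribed flow in a network with gains becomes maximum. Finding a cheapest solution under a sum-type distance is NP-hard. We ask instead for all the minimal solutions, and we show that they can be listed in incremental polynomial time for arbitrary positive rational gains. We then prove that this fails when the arcs also have costs. In that case there is no output-polynomial algorithm unless FPT = W[1]. Under the exponential time hypothesis, there is not even an algorithm with running time $L^{o(\log L)}$, where $L$ is the total length of the input and the output. The same lower bounds hold for listing the maximal feasible subsystems of a linear system with two variables per inequality, when some inequalities are mandatory.

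**Keywords:** generalized maximum flow; inverse optimization; enumeration; maximal feasible subsystem; exponential time hypothesis

## 1. Introduction

In a generalized network, the flow on each arc is multiplied by a gain factor. Such networks model leakage, conversion and exchange [1]. A flow can be improved along a path from the source, or by drawing on a cycle that creates flow and is connected to the sink [2].

The inverse problem starts from a given flow and changes the capacities so that this flow becomes maximum. For ordinary networks it is polynomially solvable under the $l_1$ norm [3]. Tayyebi and Deaconu [4] introduced the generalized version, IGMF. They solved it in polynomial time under max-type distances and proved it strongly NP-hard under the $l_1$ and sum-type Hamming distances. Güler and Hamacher [5] had obtained similar results for ordinary minimum cost flows.

These models need a weight for every arc. If the weights are unknown, one wants every set of arcs whose tightening explains the given flow and in which no arc is superfluous. We call these sets *minimal repairs*. The hardness of choosing the best one does not tell us whether they can be listed efficiently, and we have not found this question in the literature.

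Several related listing problems are known to be tractable. Minimal $s$–$t$ cuts [6] and minimal feedback arc sets [7] can be listed with polynomial delay, and minimal undirected multicuts in incremental polynomial time [8]. In those problems, whether a path or cycle must be destroyed does not depend on numerical data. With numerical data, the vertices of network polyhedra and their duals can be listed efficiently [9]. On the other hand, Khachiyan et al. [10] proved that negative cycles cannot be listed in output-polynomial time unless P = NP, and they raised the problem of listing maximal feasible subsystems of linear inequalities. Their theorem on vertices of polyhedra makes this problem hard when some inequalities are mandatory, but it uses inequalities with more than two variables.

We prove two results.

- The minimal repairs of any IGMF instance can be listed in incremental polynomial time (Theorem 5).
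- If the arcs have both gains and costs, there is no output-polynomial algorithm unless FPT = W[1]. The exponential time hypothesis (ETH) also excludes time $L^{o(\log L)}$ (Theorem 6). The instances correspond to systems with only two variables per inequality.

Here $L$ is the total length of the input and the output, and *output-polynomial* means time $L^{O(1)}$. *Incremental polynomial time* is stronger: given any $k$ solutions, one finds another, or decides that none exists, in time polynomial in $k$ and the input length.

We use some earlier ideas. Forcing a new element into a known maximal set goes back to Lawler, Lenstra and Rinnooy Kan [11], and keeping a few representative partial solutions goes back to Monien [12]. Our lower bound makes a shortest path read the digits of a parameter repeatedly while carrying a running sum. This device is adapted from the constructions of parametric shortest paths with many breakpoints [13–15].

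Section 2 defines the problem, and Section 3 restates it on a rooted digraph. Section 4 treats cycles through one node. Section 5 gives the listing algorithm. Section 6 proves the lower bound, and Section 7 concludes.

## 2. The Generalized Maximum Flow and Its Inverse

Let $G=(N,A,s,t,u,\gamma)$ be a network with $n$ nodes, $m$ arcs, source $s$, sink $t$, capacities $u\ge 0$ and gains $\gamma>0$. All data are rational. If $f(i,j)$ units enter the arc $(i,j)$, then $\gamma(i,j)f(i,j)$ units leave it. A *flow* satisfies $0\le f\le u$ and is conserved at all nodes except $s$ and $t$. Its value $\operatorname{val}(f)$ is the net inflow at $t$.

The residual arc set $A_f$ contains $(i,j)$ with gain $\gamma(i,j)$ if $f(i,j)<u(i,j)$. It contains the reverse arc with gain $1/\gamma(i,j)$ if $f(i,j)>0$. A cycle is *flow-generating* if the product of its gains exceeds 1. A *generalized augmenting path* (GAP) is such a cycle together with a path, possibly trivial, from it to $t$.

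**Theorem 1** ([2]; see also [4])**.** *A flow $f$ is maximum if and only if $A_f$ contains no $s$–$t$ path and no GAP.*

An IGMF instance consists of $G$, a flow $f$ and bounds $0\le\delta\le u$. A solution is a capacity vector $\bar u$, with $\max(f,u-\delta)\le\bar u\le u$, for which $f$ is maximum. Lowering a capacity changes the residual arc set only if the arc becomes saturated. Hence the removable and the fixed residual arcs are

$$H=\{a\in A: 0<u(a)-f(a)\le\delta(a)\},\qquad \widetilde A=A_f\setminus H .$$

A set $X\subseteq H$ is a *repair* if $f$ becomes maximum when $\bar u=f$ on $X$ and $\bar u=u$ elsewhere. The inclusion-minimal repairs correspond exactly to the componentwise maximal solutions $\bar u$.

**Example 1.** Take the arcs $(s,1),(1,2),(2,1),(2,t)$ with $u=\delta=1$ and $f=0$. Let $\gamma(2,1)=2$, and let the other gains be 1. The minimal repairs are $\{(1,2)\}$, $\{(s,1),(2,1)\}$ and $\{(2,t)\}$. The last one leaves the flow-generating cycle intact. Thus a repair may break a cycle or cut it off from the sink, and an algorithm must handle both choices together.

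## 3. Safe Sets and Witnesses

We write $P+w$ for $P\cup\{w\}$ and $P-w$ for $P\setminus\{w\}$. In a digraph with arc lengths, $d_T(x,y)$ is the minimum length of an $x$–$y$ path with all interior nodes in $T$. It is $+\infty$ if there is no such path.

Let $D$ be a digraph with real arc lengths on the nodes $V+r$, where no arc enters the root $r$. Loops are allowed. For $T\subseteq V$, let $R(T)$ be the set of nodes of $T$ reachable from $r$ in $D[T+r]$. We call $T$ *safe* if $D[R(T)]$ has no negative cycle. Subsets of safe sets are safe.

We encode IGMF as follows. Let $B$ be the set of nodes reachable in $\widetilde A$ from $s$ or from a flow-generating cycle of $\widetilde A$. If $t\in B$, there is no repair, so assume $t\notin B$. For $j\notin B$, let $g(i,j)$ be the largest gain of an $i$–$j$ walk in $\widetilde A$, or 0 if there is none. These walks avoid $B$, so $g(i,j)$ is finite. Put $V=H$ and give $D$ the following arcs:

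- $r\to b$, of length 0, for each $b=(i',j')\in H$ with $g(j',t)>0$;
- $a\to b$, of length $-\log\bigl(\gamma(b)g(j',i)\bigr)$, for all $a=(i,j)$ and $b=(i',j')$ in $H$ with $i\notin B$ and $g(j',i)>0$;
- a loop of length $-\log 2$ at each $a=(i,j)\in H$ with $i\in B$.

**Lemma 1.** *A set $T\subseteq H$ is safe if and only if $H\setminus T$ is a repair.*

**Proof.** Walks from $r$ along arcs of the first two kinds describe residual walks to $t$, read backwards. A reachable loop of the third kind therefore gives a walk from $B$ to $t$ in $\widetilde A\cup T$. Any other reachable negative cycle gives a closed walk of gain above 1 from which $t$ is reachable. In both cases $\widetilde A\cup T$ contains an $s$–$t$ path or a GAP.

Conversely, let $T$ be safe, and consider a walk to $t$ in $\widetilde A\cup T$. By induction from its end, each of its arcs in $T$ belongs to $R(T)$ and has its tail outside $B$. No arc of $\widetilde A$ leaves $B$, so the walk cannot start in $B$. This excludes $s$–$t$ paths, and GAPs whose cycle lies in $\widetilde A$. The cycle of any other GAP would give a negative cycle in $D[R(T)]$. □

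The logarithms are only notation. Lengths are added, subtracted and compared by multiplying, dividing and comparing rational numbers.

It remains to list the maximal safe sets. Let $\mathcal L$ be a list of $k$ members of a family closed under taking subsets. A set is *covered* if it is contained in a member of $\mathcal L$. A *witness* is an uncovered member of the family. A witness extends greedily to a maximal member outside $\mathcal L$, and if there is no witness, then $\mathcal L$ contains all maximal members. So it suffices to search for a witness.

## 4. An Algorithm for Cycles through One Node

We begin with a path problem. Consider a digraph on $V\cup\{\sigma,\tau\}$ with nonnegative lengths, where $|V|=h$, and fix a number $\Lambda$. Call $T\subseteq V$ *long* if $d_T(\sigma,\tau)\ge\Lambda$. Given a list $\mathcal L$ of $k$ long sets, we seek a witness for the family of long sets.

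We build the witness in the order in which Dijkstra's algorithm would scan it. For $P\subseteq V$, define

$$\operatorname{Late}(P)=\{x\in V\setminus P:\ d_P(\sigma,x)\ge d_P(\sigma,p)\text{ for all }p\in P\}.$$

A *triple* $(P,w,K)$ consists of a set $P$, a member $K\supseteq P$ of $\mathcal L$, and a node $w\in\operatorname{Late}(P)\setminus K$. With it we associate

$$\begin{aligned}
\alpha&=d_P(\sigma,w),\\
M&=\{x\in K\setminus P: d_P(\sigma,x)\ge\alpha\},\\
Z&=\{x\in K:\alpha+d_K(x,\tau)<\Lambda\},\\
S&=\{K'\in\mathcal L:\alpha+d_{K'\cap Z}(w,\tau)\ge\Lambda\}.
\end{aligned}$$

**Lemma 2.** *We have $Z\subseteq M\subseteq\operatorname{Late}(P+w)$. For $Q\subseteq M$, the set $(P+w)\cup Q$ is long if and only if $\alpha+d_{Q\cap Z}(w,\tau)\ge\Lambda$.*

**Proof.** Let $x\in Z$. Since $K$ is long,
$$d_P(\sigma,x)\ge d_K(\sigma,x)\ge\Lambda-d_K(x,\tau)>\alpha .$$
Every $p\in P$ has $d_P(\sigma,p)\le\alpha$. Thus $x\notin P$, and so $x\in M$. A path from $\sigma$ through $w$ with interior in $P+w$ has length at least $\alpha$, which gives the second inclusion.

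The stated inequality is necessary, by concatenating paths at $w$. For sufficiency, suppose that a $\sigma$–$\tau$ path with interior in $(P+w)\cup Q$ has length below $\Lambda$. It contains $w$, because $K$ is long. Its first interior node outside $P$ lies in $M+w$, so its part up to $w$ has length at least $\alpha$. The remaining part has length below $\Lambda-\alpha$ and its interior lies in $K$. This interior therefore lies in $Z$, and hence in $Q\cap Z$. So the inequality fails. □

For $K'\in\mathcal L$, put
$$W(K')=(P+w)\cup(K'\cap Z)\cup(M\setminus Z).$$
By Lemma 2,
$$P+w\subseteq K'\ \Longrightarrow\ K'\in S\ \Longleftrightarrow\ W(K')\text{ is long}.\tag{1}$$
For the first implication, note that $(P+w)\cup(K'\cap Z)$ is then a subset of the long set $K'$.

**Algorithm 1: The path test**

> **Input:** The digraph, the threshold $\Lambda$ and a list $\mathcal L$ of long sets.
> **Output:** A witness, or "none".
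>
> Set $\mathcal P_0=\{\emptyset\}$.
> **For** $j=0,\dots,h$ **do**
> 1. If some $P\in\mathcal P_j$ is a witness, return it.
> 2. For each triple $(P,w,K)$ with $P\in\mathcal P_j$ and each $K'\in\mathcal L$, return $W(K')$ if it is a witness.
> 3. Group these triples by $(w,Z,S)$. Choose from each group a triple with largest $\alpha$, and put its set $P+w$ in $\mathcal P_{j+1}$.
>
> **End For**
> Return "none".

**Theorem 2** (correctness)**.** *Algorithm 1 returns a witness whenever one exists.*

**Proof.** Suppose that a witness exists but none is returned. Call $P$ *promising* if $P\cup Q$ is a witness for some $Q\subseteq\operatorname{Late}(P)$. We show that each $\mathcal P_j$, $0\le j\le h$, contains a promising set. The sets in $\mathcal P_j$ have $j$ elements, so for $j=h$ this set is itself a witness, a contradiction.

The empty set is promising. Let $P\in\mathcal P_j$ be promising, and choose $Q$ minimal. By step 1, $Q\neq\emptyset$. Let $w\in Q$ minimize $d_P(\sigma,w)$, and put $Q_1=Q-w$. By minimality, some $K\in\mathcal L$ contains $P\cup Q_1$, and $w\notin K$ because $P\cup Q$ is uncovered. So $(P,w,K)$ is a triple, and $Q_1\subseteq M$. We have
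$$Q_1\cap Z\not\subseteq K'\quad\text{for every }K'\in S.\tag{2}$$
Otherwise $W(K')$ would be a long superset of $P\cup Q$, and step 2 would return a witness.

If $Q_1\not\subseteq Z$, minimality gives a member $K'\supseteq(P+w)\cup(Q_1\cap Z)$. This contradicts (1) and (2). Hence $Q_1\subseteq Z$.

Let $(P^*,w,K^*)$ be the triple chosen from the group of $(P,w,K)$. It has the same $Z$ and $S$, and $\alpha^*\ge\alpha$. By Lemma 2, the set $(P^*+w)\cup Q_1$ is long and $Q_1\subseteq\operatorname{Late}(P^*+w)$. A member $K'$ containing this set would lie in $S$, by (1) for the chosen triple, and would contradict (2). So $P^*+w$ is promising. □

**Theorem 3** (complexity)**.** *Algorithm 1 uses $O(h^6(k+1)^5)$ operations.*

**Proof.** For fixed $w$ and $K$, the set $Z$ is a sublevel set of $d_K(\cdot,\tau)$, so it has at most $h$ possible values. For fixed $w$ and $Z$, the set $S$ grows with $\alpha$, so it has at most $k+1$ possible values. Thus $|\mathcal P_{j+1}|\le h^2k(k+1)$. Each round makes $O(h^3(k+1)^4)$ tests, and each test costs $O(h^2+hk)$. □

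We now return to the rooted digraph $D$. From here on, $\mathcal L$ is a list of $k$ safe sets, witnesses are uncovered safe sets, and $h=|V|$.

**Lemma 3.** *Let $F,M\subseteq V$ be disjoint, and let $w\in R(F)$. Suppose that every negative cycle of $D[R(F\cup M)]$ contains $w$. Then $O(h^6(k+1)^5)$ operations suffice to find a witness $T$ with $F\subseteq T\subseteq F\cup M$, or to decide that there is none.*

**Proof.** For $Q\subseteq M$, the set $F\cup Q$ is safe exactly when it contains no negative cycle through $w$.

Keep only the arcs inside $R(F\cup M)$. Split $w$ into a node $\sigma$ with its leaving arcs and a node $\tau$ with its entering arcs. No negative cycle remains, so the Bellman–Ford algorithm gives potentials with nonnegative reduced lengths. Passing to reduced lengths adds the same number $\Lambda$ to the length of every $\sigma$–$\tau$ path.

On $M\cup\{\sigma,\tau\}$, take the reduced distances $d_{F-w}(x,y)$ as arc lengths. Then $Q$ is long if and only if $F\cup Q$ is safe. The sets $K\cap M$ with $F\subseteq K\in\mathcal L$ are long, and one of them contains $Q$ if and only if $F\cup Q$ is covered by $\mathcal L$. Apply Algorithm 1 to this list. □

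## 5. An Algorithm for Listing the Minimal Repairs

A negative cycle matters only when it is reachable. We therefore grow a path from the root until Lemma 3 applies.

A *stem* $(P,v)$ consists of the last node $v$ of a path from $r$ and the set $P$ of its nodes other than $r$. The trivial stem is $(\emptyset,r)$. Define

$$\begin{aligned}
\operatorname{Free}(P,v)&=\{x\in V\setminus P:\text{ no arc goes from }(P+r)-v\text{ to }x\},\\
\overline P&=P\cup\{x\in V:\text{ no arc goes from }P+r\text{ to }x\}.
\end{aligned}$$

We have $R(\overline P)=P$. Hence $\overline P$ is a witness whenever some witness $T$ satisfies $P\subseteq T\subseteq\overline P$.

A *move* $(P,v,w,K)$ consists of a stem $(P,v)$, a member $K\supseteq P$ of $\mathcal L$, and a node $w\notin K$ with an arc $v\to w$. For a move, put $Z=K\setminus R(K)$. Then
$$P\subseteq R(K),\qquad\text{and no arc goes from }R(K)+r\text{ to }Z.\tag{3}$$

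**Lemma 4.** *Let $(P,v,w,K)$ be a move, and let $K'\in\mathcal L$ satisfy $w\in R(K')$. Then Lemma 3 applies to*
$$F=P+w,\qquad M=(R(K)\setminus P)\cup(K'\cap Z).\tag{4}$$

**Proof.** Suppose that a negative cycle $C$ in $R(F\cup M)$ avoids $w$. Then $C$ lies in $K$. Since $K$ is safe, $C$ avoids $R(K)$, so it lies in $K'\cap Z$. Take a path from $r$ to $C$ through $F\cup M$. By (3), its last node outside $Z$ is $w$, and the later nodes lie in $K'\cap Z$. Since $w\in R(K')$, the cycle lies in $R(K')$. This contradicts the safety of $K'$. □

**Algorithm 2: Finding an uncovered safe set**

> **Input:** The rooted digraph $D$ and a list $\mathcal L$ of safe sets.
> **Output:** A witness, or "none".
>
> If $\overline\emptyset$ is a witness, return it. Set $\mathcal S_0=\{(\emptyset,r)\}$.
> **For** $j=0,\dots,h-1$ **do**
> 1. Form all moves $(P,v,w,K)$ with $(P,v)\in\mathcal S_j$. For each, return $\overline{P+w}$ if it is a witness.
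> 2. For each move and each $K'\in\mathcal L$ with $w\in R(K')$, apply Lemma 3 to (4). Return any witness found.
> 3. For all $w\in V$, $K,K''\in\mathcal L$ and $z\in V\setminus K''$, consider the moves $(P,v,w,K)$ with $P+w\subseteq K''$. If there are any, choose one with largest $d_P(z,w)$ and put $(P+w,w)$ in $\mathcal S_{j+1}$.
>
> **End For**
> Return "none".

The distances in step 3 can be computed by the Bellman–Ford algorithm, because $P\subseteq R(K)$ contains no negative cycle.

**Theorem 4** (correctness)**.** *Algorithm 2 returns a witness whenever one exists.*

**Proof.** Suppose that a witness exists but none is returned. Call a stem $(P,v)$ *promising* if $P\cup Q$ is a witness for some $Q\subseteq\operatorname{Free}(P,v)$. The trivial stem is promising. We show that a promising stem in $\mathcal S_j$ forces $j<h$ and yields a promising stem in $\mathcal S_{j+1}$. This is a contradiction.

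Let $(P,v)\in\mathcal S_j$ be promising. Choose $Q$ minimal and put $T=P\cup Q$. The set $\overline P$ has been tested, so $T\not\subseteq\overline P$. Hence there is an arc $v\to w$ with $w\in Q$, and $j=|P|<h$. By minimality, some $K\in\mathcal L$ contains $T-w$. Then $w\notin K$, so $(P,v,w,K)$ is a move. With $Q_1=Q-w$, we have
$$Q_1\cap Z\not\subseteq K'\quad\text{for every }K'\in\mathcal L\text{ with }w\in R(K').\tag{5}$$
Otherwise $F\subseteq T\subseteq F\cup M$ in (4), and step 2 would succeed.

If $Q_1\not\subseteq Z$, then $(P+w)\cup(Q_1\cap Z)$ is covered by minimality, contrary to (5). Thus $Q_1\subseteq Z$.

Let $Q_0$ be the set of nodes of $Q_1$ reachable from $w$ in $D[Q_1+w]$. It is nonempty, since otherwise (3) gives $T\subseteq\overline{P+w}$ and step 1 would succeed. Since $T$ is safe, $D[Q_0+w]$ has no negative cycle. Take a shortest path tree of this digraph rooted at $w$, and let $z\in Q_0$ be a leaf. By minimality, some $K''\in\mathcal L$ contains $T-z$, and $z\notin K''$.

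Let $(P^*,v^*,w,K)$ be the move chosen in step 3 for $w,K,K'',z$. Put $T^*=(P^*+w)\cup Q_1$. By (3) and the choice of $z$,
$$R(T^*)=(P^*+w)\cup Q_0,\qquad R(T^*)-z\subseteq R(K'').\tag{6}$$

We claim that $T^*$ is safe. Suppose that $C$ is a negative cycle in $R(T^*)$. By (6), it contains $z$. It also meets $P^*$, since $D[Q_0+w]$ has no negative cycle. By (3), it can enter $Q_0$ only from $w$. Therefore $C$ runs from $w$ through $Q_0$ to some $x\in Q_0$, and then through $P^*$ back to $w$.

*Case 1: $x\ne z$.* Replace the first part of $C$ by the tree path from $w$ to $x$. This path is no longer and avoids the leaf $z$. We obtain a negative closed walk in $R(K'')$, which is impossible.

*Case 2: $x=z$.* By the choice in step 3, the length of $C$ is at least
$$d_{Q_0}(w,z)+d_{P^*}(z,w)\ \ge\ d_{Q_0}(w,z)+d_P(z,w).$$
The right side is infinite or is the length of a closed walk in $R(T)$. It is therefore nonnegative, again a contradiction.

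So $T^*$ is safe. It is uncovered by (5), and $Q_1\subseteq\operatorname{Free}(P^*+w,w)$ by (3). Hence $(P^*+w,w)\in\mathcal S_{j+1}$ is promising. □

**Theorem 5.** *Given an IGMF instance and $k$ of its minimal repairs, one can find another, or decide that none exists, with $O(n^3+m^{10}(k+1)^9)$ arithmetic operations on numbers of polynomial length. Thus the minimal repairs can be listed in incremental polynomial time.*

**Proof.** Shortest path computations construct $D$ in $O(n^3+m^2)$ operations. Let $\mathcal L$ consist of the complements in $H$ of the given repairs, and run Algorithm 2. Step 3 gives $|\mathcal S_{j+1}|\le h^2k^2$. Hence Lemma 3 is called $O(h^4(k+1)^4)$ times, and these calls dominate the work. Also $h\le m$.

If a witness is found, extend it to a maximal safe set with at most $h$ safety tests. By Lemma 1, its complement is a new minimal repair. If none is found, the list is complete. Every number used is a product of polynomially many input gains, factors 2, and their inverses. □

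**Corollary 1.** *Under the weighted $l_1$ and sum-type Hamming distances, IGMF can be solved exactly in time polynomial in the input length and the number of minimal repairs.*

**Proof.** With nonnegative weights, some minimal repair is optimal whenever the instance is feasible. □

## 6. The Problem with Arc Costs

Now give each arc a rational cost $c(a)$ of either sign. Call a flow *optimal* if it maximizes $\operatorname{val}(f)-\sum_a c(a)f(a)$, and define repairs as before with "optimal" in place of "maximum". The case $c=0$ is IGMF.

We only need $f=0$. By linear programming duality, this flow is optimal if and only if there are potentials $\pi$ with $\pi(s)=0$, $\pi(t)=1$ and
$$\gamma(i,j)\pi(j)\le\pi(i)+c(i,j)\quad\text{for every arc of positive capacity}.\tag{7}$$

We use two known facts. The clique problem, parameterized by the size of the clique, is W[1]-complete [16]. Under ETH, there is $\eta>0$ such that 3-colorability of $h$-node graphs cannot be decided in time $O(2^{\eta h})$ [17].

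**Theorem 6.** *With gains and costs, the minimal repairs cannot be listed in output-polynomial time unless* FPT = W[1]*. They cannot be listed in time $L^{o(\log L)}$ unless ETH fails. Both statements hold for $f=0$, unit capacities and $\delta(a)\in\{0,1\}$.*

**Proof.** Let $\Gamma$ be a simple graph on the nodes $1,\dots,q$, in which we seek a clique of size $\kappa$. Assume $q,\kappa\ge2$. We build an instance whose minimal repairs form a short, known list exactly when there is no such clique.

*Words.* Put
$$\mu=2^\kappa-1,\qquad \Xi=(4q+1)^\kappa,\qquad \beta_i=(4q+1)^{\kappa-1-i}\quad(0\le i<\kappa).$$
A *word* is a vector $y\in\{0,\dots,2q\}^\mu$. Write $p_j=y_1+\dots+y_j$. The *level* $\nu(j)$ is the exponent of 2 in $j$. A word is *uniform* if it is constant on each level. For $\xi\in[0,\Xi]$ and $0\le i<\kappa$, define

$$\Phi_i(y,\xi)=\sum_{j:\,\nu(j)=i}\Bigl[\beta_iy_j^2-2\xi y_j+2\sum_{e<i}\beta_e\bigl(y_{j+2^e}\,p_{j+2^e}-y_{j-2^e}\,p_{j-2^e}\bigr)\Bigr].$$

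Suppose that $y$ has a constant letter $z_e$ on each level $e<i$, and let $\nu(j)=i$. The positions $j\pm2^e$ have level $e$. All positions strictly between them, except $j$, have lower levels. So $p_{j+2^e}-p_{j-2^e}$ equals $y_j$ plus a number determined by $z_0,\dots,z_e$. Completing squares gives

$$\Phi_i(y,\xi)=\beta_i\sum_{j:\,\nu(j)=i}(y_j-\rho_i)^2+C_i,\qquad \rho_i=\frac{\xi-\sum_{e<i}\beta_ez_e}{\beta_i},\tag{8}$$

where $C_i$ depends only on $\xi,z_0,\dots,z_{i-1}$.

Every $|\Phi_i|$ is at most $E=16\kappa\mu^2q^2\Xi$. Let
$$\Phi=\sum_{i=0}^{\kappa-1}(2E+1)^{\kappa-1-i}\,\Phi_i .$$
Summing a geometric series shows that, for fixed $\xi$,
$$\Phi_e(y)=\Phi_e(y')\ \ (e<i)\quad\text{and}\quad\Phi_i(y)\ge\Phi_i(y')+1\quad\Longrightarrow\quad\Phi(y)\ge\Phi(y')+1.\tag{9}$$

**Claim 1.** *(a) Each uniform word minimizes $\Phi(\cdot,\xi)$ for some $\xi\in[0,\Xi]$. (b) If $y$ has only even letters and is not uniform, then for every $\xi\in[0,\Xi]$ some word $y'$ satisfies $\Phi(y',\xi)\le\Phi(y,\xi)-1$.*

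*Proof of Claim 1.* (a) Let $y$ have the letter $z_i$ on level $i$, and take $\xi=\sum_i\beta_iz_i$. Then $0\le\rho_i-z_i<1/2$, so $z_i$ is the unique integer nearest to $\rho_i$. Let $i$ be the lowest level on which another word $y'$ differs from $y$. By (8), the values $\Phi_e$ agree for $e<i$, and $\Phi_i(y')>\Phi_i(y)$. These values are integers, so (9) gives $\Phi(y')>\Phi(y)$.

(b) Let $i$ be the lowest level on which $y$ is not constant. It has two letters differing by at least 2. Increase the smaller by 1 and decrease the larger by 1. By (8), this preserves $\Phi_e$ for $e<i$ and lowers $\Phi_i$ by at least 2. Apply (9). □

Call $y$ *accepted* if its letters lie in $\{2,4,\dots,2q\}$ and $y_j/2$ is adjacent in $\Gamma$ to $y_{2^i}/2$ whenever $2^i<j<2^{i+1}$. The levels occurring in this range of $j$ are exactly $0,\dots,i-1$. Hence a uniform accepted word exists if and only if $\Gamma$ has a clique of size $\kappa$.

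*A digraph with lengths depending on $\xi$.* Collecting terms by position gives
$$\Phi(y,\xi)=\sum_{j=1}^{\mu}\psi_j(y_j,p_j,\xi),$$
where each $\psi_j$ is an integer polynomial that is affine in $\xi$. Let $\Psi$ be the maximum of $|\psi_j(x,p,\xi)|$ over all $j$, all integers $0\le x\le2q$ and $0\le p\le2q\mu$, and all $\xi\in[0,\Xi]$. Construct the following digraph.

- Take nodes $(j,p)$ for $0\le j\le\mu$ and $0\le p\le2qj$, and put $o=(0,0)$. For $j\ge1$ and each letter $x$, join $(j-1,p)$ to $(j,p+x)$ with length $\psi_j(x,p+x,\xi)$. Join all nodes $(\mu,p)$ to a new node $o'$ with length 0. The $o$–$o'$ paths correspond to the words $y$ and have lengths $\Phi(y,\xi)$.
- Add layers $H_1,\dots,H_\mu$ of arcs of length 0, each arc having two new end nodes. Every layer has one arc for each label $(x,p,z)$ with $x,z\in\{2,4,\dots,2q\}$ and $0\le p\le2q\mu$.
- Add a *connector* from the head of every arc $(x',p',z')\in H_{j-1}$ to the tail of every arc $(x,p,z)\in H_j$. For $j=1$, the connectors start at $o'$, and we set $p'=0$.
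- If $j$ is a power of 2, including $j=1$, the connector is *legal* when $p=p'+x$ and $z=x$. For other $j$, it is legal when $p=p'+x$, $z=z'$, and $x/2$ is adjacent to $z/2$. A legal connector has length $-\psi_j(x,p,\xi)$. An illegal one has length $-\psi_j(x,p,\xi)-2\mu\Psi-1$.
- Join the head of every arc in $H_\mu$ to $o$ with length $1/2$.

Every cycle passes through $o$. It is determined by a word $y'$ and a *selection* of one arc from each layer. If the selection uses an illegal connector, the cycle has length at most $-1/2$. The other selections correspond to the accepted words $y$, and then the cycle has length
$$\Phi(y',\xi)-\Phi(y,\xi)+\tfrac12 .$$
Claim 1 now gives two statements.

**(Y)** If the clique exists, there are a selection and a value $\xi\in[0,\Xi]$ for which all cycles using that selection have length at least $1/2$.

**(N)** If it does not, then for every selection and every $\xi\in[0,\Xi]$, some cycle using that selection has length at most $-1/2$.

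*Replacing the parameter by gains.* Write each arc length as $a+b\xi$. Let $\Theta\ge1$ be the least integer bounding all $|a|$ and $|b|$, and let $n_0$ be the number of nodes. Put
$$U=\Theta(1+\Xi),\qquad \varepsilon=\frac1{8n_0^2\Theta U}.$$
Give the arc the gain $\gamma=1/(1+\varepsilon b)$ and the cost $c=a\gamma$. Condition (7) for this arc $(i,j)$ becomes
$$\pi(j)\le(1+\varepsilon b)\pi(i)+a.\tag{10}$$
The right side is increasing in $\pi(i)$.

Add nodes $s,t$ and unit-gain arcs $(s,o)$ and $(o,t)$, with costs $\Xi/\varepsilon$ and 1, respectively. They impose $0\le\varepsilon\pi(o)\le\Xi$. Set $u=1$ and $f=0$ everywhere. Set $\delta=1$ on the layers and $\delta=0$ elsewhere.

Start at $o$ with $x_0=\xi/\varepsilon$, where $\xi\in[0,\Xi]$, and apply the right sides of (10) around a cycle:
$$x_l=x_{l-1}+(a_l+b_l\xi)+\varepsilon b_l(x_{l-1}-x_0).$$
By induction, $|x_l-x_0|\le2lU$, and the last term has absolute value at most $1/(4n_0)$. The value $x_{\rm end}$ returned to $o$ therefore satisfies
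$$\bigl|x_{\rm end}-x_0-(\text{length of the cycle at }\xi)\bigr|\le\tfrac14.\tag{11}$$

**Claim 2.** *A set $X\subseteq H_1\cup\dots\cup H_\mu$ is a repair if and only if, for some $\xi\in[0,\Xi]$, every cycle avoiding $X$ has $x_{\rm end}\ge x_0$.*

*Proof of Claim 2.* For necessity, take $\xi=\varepsilon\pi(o)$ and compose the inequalities (10).

For sufficiency, delete $X$ and set $\pi(o)=\xi/\varepsilon$. To every other node reachable from $o$, except $t$, assign the smallest value obtained by applying (10) along a path from $o$. All cycles pass through $o$, so these values satisfy the inequalities of the arcs between reachable nodes that do not enter $o$. The assumption handles the arcs from reachable nodes into $o$.

The unreachable nodes other than $s$ induce an acyclic digraph and receive no arcs from reachable nodes. Assign their potentials in reverse topological order, each large enough for its leaving arcs. □

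Suppose that $\Gamma$ has no clique of size $\kappa$. By (N), (11) and Claim 2, every repair contains a whole layer. Each layer is a repair, because it meets every cycle. So the minimal repairs are exactly $H_1,\dots,H_\mu$.

Suppose that $\Gamma$ has such a clique. By (Y), (11) and Claim 2, deleting all layer arcs outside a suitable selection is a repair. So some minimal repair contains no whole layer.

The network has $O(\mu^3q^6)$ arcs, and its numbers have $O(\kappa^2\log q)$ bits. The instance and the list $H_1,\dots,H_\mu$ together have length $L_0=(2^\kappa q)^{O(1)}$, and they can be constructed in time $(2^\kappa q)^{O(1)}$. Run a listing algorithm for the time it is allowed on total length $L_0$. There is no clique if and only if it halts with precisely this list. An output-polynomial algorithm would thus solve the clique problem in time $(2^\kappa q)^{O(1)}$, which gives FPT = W[1].

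For the second bound we use the standard reduction from coloring to cliques. Split the nodes of an $h$-node graph into $\kappa=\lceil\sqrt h\,\rceil$ groups of size at most $\kappa$. Let the nodes of $\Gamma$ be the proper 3-colorings of the individual groups, and join compatible colorings of different groups. The cliques of size $\kappa$ correspond to proper 3-colorings of the graph. Here $q\le\kappa3^\kappa$, so $L_0=2^{O(\sqrt h)}$. A running time $L^{o(\log L)}$ would decide 3-colorability in time $O(2^{\eta h})$ for every $\eta>0$, contrary to ETH. □

**Corollary 2.** *The lower bounds of Theorem 6 hold for listing the maximal feasible subsystems that contain a prescribed feasible set of inequalities, even if each inequality has at most two variables.*

**Proof.** Use the system (7), with $\pi(s)$ and $\pi(t)$ replaced by their values. Prescribe the inequalities of all arcs outside the layers. The subsystems to be listed are the complements of the minimal repairs. □

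**Remark 1.** The lower bound needs gains as well as costs. With unit gains, optimality means that the residual network has no negative cycle after fixed arcs $(s,t)$ and $(t,s)$ of costs $1$ and $-1$ are added. If the fixed arcs alone contain a negative cycle, there is no repair. Otherwise Algorithm 2 applies: join $r$ to every element of $H$, and give $a\to b$ the cost of $b$ plus the distance along fixed arcs from the head of $a$ to the tail of $b$.

## 7. Conclusions

We have shown that all minimal solutions of IGMF can be listed in incremental polynomial time, although choosing a cheapest one under a sum-type distance is strongly NP-hard. Adding arc costs rules out output-polynomial listing unless FPT = W[1], and rules out time $L^{o(\log L)}$ under ETH.

The exponents in Theorem 5 are large, and we do not claim that the algorithm is practical. It remains open whether IGMF admits polynomial delay. For the problem with costs, we do not know whether the lower bound is matched by an algorithm running in time $L^{O(\log L)}$.

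## References

1. Ahuja, R.K.; Magnanti, T.L.; Orlin, J.B. *Network Flows: Theory, Algorithms, and Applications*; Prentice Hall: Englewood Cliffs, NJ, USA, 1993.
2. Onaga, K. Dynamic programming of optimum flows in lossy communication nets. *IEEE Trans. Circuit Theory* **1966**, *13*.
3. Yang, C.; Zhang, J.; Ma, Z. Inverse maximum flow and minimum cut problems. *Optimization* **1997**, *40*, 147–170.
4. Tayyebi, J.; Deaconu, A. Inverse generalized maximum flow problems. *Mathematics* **2019**, *7*, 899.
5. Güler, Ç.; Hamacher, H.W. Capacity inverse minimum cost flow problem. *J. Comb. Optim.* **2010**, *19*, 43–59.
6. Provan, J.S.; Shier, D.R. A paradigm for listing (s,t)-cuts in graphs. *Algorithmica* **1996**, *15*, 351–372.
7. Schwikowski, B.; Speckenmeyer, E. On enumerating all minimal solutions of feedback problems. *Discrete Appl. Math.* **2002**, *117*, 253–265.
8. Kurita, K.; Kobayashi, Y. Efficient enumerations for minimal multicuts and multiway cuts. arXiv:2006.16222, 2020.
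9. Provan, J.S. Efficient enumeration of the vertices of polyhedra associated with network LP's. *Math. Program.* **1994**, *63*, 47–64.
10. Khachiyan, L.; Boros, E.; Borys, K.; Elbassioni, K.; Gurvich, V. Generating all vertices of a polyhedron is hard. *Discrete Comput. Geom.* **2008**, *39*, 174–190.
11. Lawler, E.L.; Lenstra, J.K.; Rinnooy Kan, A.H.G. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM J. Comput.* **1980**, *9*, 558–565.
12. Monien, B. How to find long paths efficiently. *Ann. Discrete Math.* **1985**, *25*, 239–254.
13. Carstensen, P.J. The Complexity of Some Problems in Parametric Linear and Combinatorial Programming. Ph.D. Thesis, University of Michigan, 1983.
14. Mulmuley, K.; Shah, P. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.* **2001**, *63*, 253–267.
15. Gajjar, K.; Radhakrishnan, J. Parametric shortest paths in planar graphs. In Proceedings of the 60th IEEE Symposium on Foundations of Computer Science, 2019; pp. 876–895.
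16. Downey, R.G.; Fellows, M.R. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.* **1995**, *141*, 109–131.
17. Impagliazzo, R.; Paturi, R.; Zane, F. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* **2001**, *63*, 512–530.
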